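\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{mathrsfs}
\usepackage[hidelinks]{hyperref}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\kd}{\kappa_{\mathrm d}}
\newcommand{\kr}{\kappa_{\mathrm r}}
\newcommand{\Loss}{\mathcal L}
\DeclareMathOperator{\Var}{Var}

\title{Asymptotically Sharp Prophet Inequalities\\for Stopping Rules with Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One of $n$ independent observations with a common known law on $[0,1]$ is
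to be selected online. A single-threshold rule needs no memory, not even
the index of the current observation. Kleiner determined its exact
worst-case regret against a prophet, which tends to $0.1736\ldots$. We ask
how far this can be improved by a rule with $m$ memory states and no clock.
The rule may randomize, may be designed for the law and the horizon, and
takes the last observation if it has not stopped earlier. We prove that,
uniformly for $2\le m\le n$, the worst-case regret is
\[
 b_*+\kd\Bigl(\frac1m-\frac1n\Bigr)\log m+O\Bigl(\frac1m\Bigr),
\]
where $b_*\approx0.1113$ is the limiting constant for unrestricted rules
and $\kd\approx0.059$ is explicit. Hence, for long horizons, the number of
states necessary and sufficient for regret $b_*+\varepsilon$ is asymptotic
to $\kd\varepsilon^{-1}\log(1/\varepsilon)$. The lower bound holds for
every transition structure, and a rule that counts high observations
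matches it. We obtain the corresponding expansion of the competitive
ratio for nonnegative observations.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A rule that accepts the first observation above a fixed threshold has
nothing to remember. It treats the first observation and the hundredth in
the same way, and it need not know which of them it is looking at. The
optimal rule for independent and identically distributed observations
also ignores the values it has rejected. It does, however, count them,
because its threshold falls as the horizon approaches. The whole
advantage of the optimal rule over a single threshold thus comes from
knowing the time. We seek to determine how much of this advantage can be
recovered by a rule whose memory is too small to count.

We consider $n$ independent observations with a common known distribution,
of which exactly one is selected. A rule has $m$ internal states. From its
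state and the current observation it decides, possibly at random, whether
to stop and which state to enter next. The same procedure is used at
every step, so whatever the rule knows about the time must be held in its
state. It takes the last observation if it has accepted no other. The
procedure may be chosen for the given law and horizon. We compare its
expected reward with the expected maximum, additively for laws on $[0,1]$
and multiplicatively for nonnegative laws.

Two cases are well understood. With one state, the best rules are
randomized single-threshold rules. Goldenshluger, Malinovsky and
Zeevi~\cite{GMZ} expressed their worst-case regret as the value of a game.
Kleiner~\cite{Kle} solved this game and showed that the values increase to
$c_*=0.1736\ldots$. With $n$ states the rule can count, and the constants
are those of Hill and Kertz~\cite{HK}. For large $n$ the regret is then
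about $0.1113$ and the ratio about $0.7454$; see Kertz~\cite{Ker}, Correa
et al.~\cite{CFHOV} and the table of Allaart~\cite{All}. Li~\cite{Li}
recently found the finite-horizon correction to this ratio.

The closest study of intermediate rules known to us is that of
Perez-Salazar, Singh and Toriello~\cite{PST}. They allow $k$ thresholds,
switched at prescribed times, and come within $O((\log k)/k)$ of the
limiting ratio. Their rules have an exact clock, so the number of
thresholds does not bound the number of states. Earlier memory
restrictions in optimal stopping, such as those in \cite{RS,CDFSZ},
concern the storage of past observations or samples and also leave the
time available. Our notion of memory is the time-invariant one used by
Hellman and Cover~\cite{HC} for hypothesis testing. We know of no earlier
bounds for it between the two cases above.

We find the leading cost of finite memory, including its constant. With
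$2\le m\le n$ states, the worst-case regret exceeds its limiting
unrestricted value by
\[
 \kd\Bigl(\frac1m-\frac1n\Bigr)\log m+O\Bigl(\frac1m\Bigr),
 \qquad \kd\approx0.059,
\]
uniformly in $m$ and $n$. The worst-case ratio falls short of its limit by
the same expression with a constant $\kr\approx0.122$. For each horizon,
one law gives the lower bound on the regret for all $m$ at once. The
matching rule uses quantiles that do not depend on the law: it counts the
observations in roughly the top $m/n$ of the distribution and lets its
threshold depend on that count. We also give a two-state rule whose
worst-case regret is below $0.159$ for all large horizons.

The lower bound rests on the fact that the state of the rule is a Markov
chain, and that a small Markov chain is an inaccurate clock. Aldous and
Shepp~\cite{AS} proved that the absorption time of an $m$-state chain in
continuous time has relative variance at least $1/m$. Telek~\cite{Tel}
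gave the discrete version, and O'Cinneide~\cite{OC} extended the
continuous one to convex functions. These results do not apply directly,
since a rare and very large timing error can account for the variance
while costing little reward. We prove a bound for the truncated squared
error with the same leading constant. It is applied to a continuous
version of the Hill--Kertz extremal law, on which every scale of remaining
time between $m^{-1/2}$ and $1$ contributes equally to the loss. This is
the source of the logarithm.

Section~\ref{sec:setting} defines the rules and the constants.
Section~\ref{sec:counting} constructs the counting rule.
Sections~\ref{sec:clock} and~\ref{sec:law} prove the lower bound, and
Section~\ref{sec:main} combines the two estimates.
Section~\ref{sec:numerics} gives numerical values and the two-state rule.

\section{Finite-state rules and the limiting constants}\label{sec:setting}

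Let $n\ge2$, and let $X_1,X_2,\ldots$ be independent and nonnegative with
law $F$. An \emph{$m$-state rule} consists of an initial distribution on
$\{1,\ldots,m\}$ and a Markov kernel from $\{1,\ldots,m\}\times[0,\infty)$
to $\{1,\ldots,m\}\cup\{\dagger\}$. The first state $Z_1$ is drawn from the
initial distribution. Given $Z_k\ne\dagger$ and $X_k$, the kernel produces
$Z_{k+1}$, using fresh randomness. The output $\dagger$ means that $X_k$
is accepted, and we make $\dagger$ absorbing. Both ingredients may depend
on $F$ and $n$, but the kernel does not depend on $k$. Put
\[
 \tau:=\inf\{k\ge1:Z_{k+1}=\dagger\}\in\{1,2,\ldots,\infty\}.
\]
The selected index is $\tau\wedge n$. Since the observations are
independent and identically distributed, $(Z_k)$ is a time-homogeneous
Markov chain.

Write $\mathscr T_m$ for this class of rules, and
\[
 M_n(F):=\E\max_{k\le n}X_k,\qquad V_n(\tau;F):=\E X_{\tau\wedge n}.
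\]
The worst-case regret and ratio are
\begin{equation}\label{eq:values}
 v_{n,m}:=\sup_F\inf_{\tau\in\mathscr T_m}\{M_n(F)-V_n(\tau;F)\},
 \qquad
 \Gamma_{n,m}:=\inf_F\sup_{\tau\in\mathscr T_m}\frac{V_n(\tau;F)}{M_n(F)}.
\end{equation}
In the first definition $F$ ranges over laws on $[0,1]$, and in the second
over laws on $[0,\infty)$ with finite positive mean. Unused states do no
harm, so $v_{n,m}$ is nonincreasing and $\Gamma_{n,m}$ is nondecreasing
in $m$.

It is convenient to describe an observation by its position in the upper
tail. We write $X_k=Q(U_k)$, where $Q$ is nonincreasing and the
\emph{ranks} $U_k$ are independent and uniform on $(0,n)$. A small rank
means a large value. A rule may read $U_k$: it is a function of $X_k$ when
$F$ is continuous, and at an atom it can be drawn from its conditional law
with a fresh coin. If a state accepts with probability $\sigma/n$, then,
because $Q$ is nonincreasing, the expected reward collected in one step
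from that state is at most
\begin{equation}\label{eq:top}
 \frac1n\int_0^\sigma Q(x)\dd x .
\end{equation}
Equality holds when the state accepts exactly the ranks below $\sigma$.
In particular, $v_{n,1}$ is the single-threshold constant of~\cite{Kle}.
When $m\ge n-1$, the state can hold the index, and $v_{n,m}$ is the
Hill--Kertz constant $b_n$ for unrestricted rules.

The limiting constants involve the increasing concave function
\[
 \phi(y):=y-y\log y=\int_0^y\log\frac1x\dd x,\qquad 0\le y\le1,
\]
which maps $[0,1]$ onto itself. For $c>0$ and $a\in[0,1]$, put
\begin{equation}\label{eq:IJ}
 I(c,a):=\int_0^a\frac{\mathrm dy}{c+\phi(y)},\qquad
 J(c,a):=\int_0^a\frac{\mathrm dy}{(c+\phi(y))^2}.
\end{equation}
The function $c\mapsto I(c,\phi^{-1}(1-c))$ decreases strictly from
$\infty$ to $0$ on $(0,1)$. The function $c\mapsto I(c,1)$ decreases
strictly from $\infty$ and is below $1$ at $c=1$. Hence there are unique
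$b_*,y_*,\alpha_*\in(0,1)$ with
\begin{equation}\label{eq:roots}
 b_*+\phi(y_*)=1,\qquad I(b_*,y_*)=1,\qquad I(\alpha_*,1)=1 .
\end{equation}
The last of these is the equation of Kertz~\cite{Ker}. Set
$\Gamma_*:=1/(1+\alpha_*)$ and
\begin{equation}\label{eq:kappa}
 \kd:=\frac14\left[J(b_*,y_*)+\frac1{\log(1/y_*)}\right]^{-1},
 \qquad
 \kr:=\frac{\Gamma_*^2}{4J(\alpha_*,1)} .
\end{equation}

Throughout the proofs $2\le m\le n$, and
\[
 \Delta:=\Bigl(\frac1m-\frac1n\Bigr)\log m .
\]
The parameters $c$ and $a$ will lie in $[\delta,1]$, where
$\delta:=\frac12\min\{b_*,y_*,\alpha_*\}$. The letter $C$ and the symbol
$O(\cdot)$ refer to absolute constants, and $C$ may change from line to
line.

\section{Counting rules}\label{sec:counting}

A rule that cannot count all the observations can count the high ones.
Fix $\Lambda\in(0,n]$, and call the $k$th observation \emph{marked} if
$U_k\le\Lambda$. Given levels $s_1,\ldots,s_d\in[0,\Lambda]$, the
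\emph{counting rule} ignores unmarked observations and accepts the $j$th
marked one if its rank is at most $s_j$. For $j>d$ it continues to use
$s_d$. This rule has $d$ states.

Let $N$ be the number of marked observations among the first $n$, and put
$S_j:=\Prob(N\ge j)$. Thus $N$ is binomial with mean $\Lambda$. Given the
positions of the marked observations, their ranks are independent and
uniform on $(0,\Lambda)$. Therefore
\begin{equation}\label{eq:countingtail}
 \Prob(\tau\le n,\ U_\tau\le x)
 \ge\sum_{j=1}^d\frac{S_j}{\Lambda}
 \prod_{i<j}\Bigl(1-\frac{s_i}{\Lambda}\Bigr)\min\{x,s_j\}.
\end{equation}
As in \cite{GMZ,Kle}, we compare this tail probability with that of the
prophet at every level $x$. The levels $s_j$ will be chosen one after
another so that the comparison holds, and the only question is whether
the construction ends before the states run out.

\begin{proposition}[Guarantee of a counting rule]\label{prop:upper}
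There are absolute constants $C_0$ and $m_0$ with the following property.
Suppose that $n\ge m\ge m_0$, that $c,a\in[\delta,1]$, and that
\begin{equation}\label{eq:budget}
 I(c,a)\le1-\frac\Delta4-\frac{C_0}m .
\end{equation}
Then there is a counting rule with at most $m$ states, whose parameters
depend only on $n,m,c,a$, such that
\begin{equation}\label{eq:guarantee}
 (c+\phi(a))\,\Prob(\tau\le n,\ U_\tau\le x)
 \ge\phi(a)-e^{-x}-\frac{\min\{x,1\}}m,\qquad 0\le x\le n .
\end{equation}
\end{proposition}

\begin{proof}
Take $\Lambda=m-m^{2/3}$, and start from $y_0=a$ and $G_0=c+\phi(a)\le2$.
As long as $j\le m$ and $y_{j-1}>m^{-2}$, define
\begin{equation}\label{eq:recursion}
\begin{aligned}
 w_j&=\frac{S_jG_{j-1}}\Lambda, &
 y_j&=(y_{j-1}-w_j)^+,\\
 s_j&=\frac{\phi(y_{j-1})-\phi(y_j)}{y_{j-1}-y_j},\qquad &
 G_j&=G_{j-1}\Bigl(1-\frac{s_j}\Lambda\Bigr).
\end{aligned}
\end{equation}
By concavity, $0\le s_j\le\phi(y_{j-1})/y_{j-1}\le3\log m<\Lambda$ for
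large $m$. Hence $G_j$ and $w_j$ stay positive, and the recursion is well
defined.

Suppose first that $y_d\le m^{-2}$ for some $d\le m$. The right side of
\eqref{eq:countingtail} equals $G_0^{-1}\sum_jw_j\min\{x,s_j\}$. The level
$s_j$ is the average of $\log(1/y)$ over $[y_j,y_{j-1}]$, and
$w_j\ge y_{j-1}-y_j$. Jensen's inequality gives
\[
 \sum_{j=1}^dw_j\min\{x,s_j\}
 \ge\int_{m^{-2}}^a\min\Bigl\{x,\log\frac1y\Bigr\}\dd y .
\]
The same integral over $(0,a)$ is at least $\phi(a)-e^{-x}$, because
$\int_0^1(\log(1/y)-x)^+\dd y=e^{-x}$. The integral over $(0,m^{-2})$ is
at most $\min\{xm^{-2},\phi(m^{-2})\}\le\min\{x,1\}/m$. This proves
\eqref{eq:guarantee}.

It remains to exclude the possibility that $y_j>m^{-2}$ for all $j\le m$.
Assume this, and put $H_j=c+\phi(y_j)$. Then $H_0=G_0$ and
$H_{j-1}-H_j=w_js_j$, so
\begin{equation}\label{eq:HG}
 H_j-G_j=\frac1\Lambda\sum_{i\le j}(1-S_i)G_{i-1}s_i\ge0 .
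\end{equation}
Since $\sum_{i\le m}(1-S_i)=\E(m-N)^+\le m^{2/3}+\sqrt m$, this difference
is $O(m^{-1/3}\log m)$. Thus $G_j\ge\delta/2$ for large $m$. Next,
$c+\phi\le H_{j-1}$ on $[y_j,y_{j-1}]$, and \eqref{eq:HG} yields
\begin{equation}\label{eq:time}
 I(c,a)\ge\sum_{j=1}^m\frac{w_j}{H_{j-1}}
 =\frac1\Lambda\sum_{j=1}^mS_j
 -\frac1{\Lambda^2}\sum_{1\le i<j\le m}(1-S_i)S_js_i\frac{G_{i-1}}{H_{j-1}} .
\end{equation}

To estimate the two sums, put $z_i=(i-\Lambda)/\sqrt m$. For $|t|\le1$ we
have $\E e^{t(N-\Lambda)}\le e^{\Lambda t^2}$. Taking $t=\pm m^{-1/2}$
gives
\begin{equation}\label{eq:tails}
 S_i\le e^{1-z_i},\qquad 1-S_i\le e^{1+z_i},\qquad
 \sum_{j>i}S_j\le\sqrt m\,e^{1-z_i}.
\end{equation}
As $z_m=m^{1/6}$ and $\sum_{j\ge1}S_j=\Lambda$, the first term on the
right of \eqref{eq:time} is $1-O(1/m)$. In the second term, the indices
$i<\Lambda-m^{2/3}$ contribute $O(e^{-m^{1/6}}\log m)$. For the other
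indices $j-i\le2m^{2/3}$, and hence
\begin{equation}\label{eq:ratio}
 \frac{G_{i-1}}{H_{j-1}}\le\frac{H_{i-1}}{H_{j-1}}
 \le1+\frac{6(j-i)\log m}{\delta\Lambda}=1+O(m^{-1/3}\log m).
\end{equation}

For $i<m$, let $R_i=\sum_{i<j\le m}S_j$. Since $y_m>0$, we have
$y_i\ge\sum_{i<j\le m}w_j\ge\delta R_i/(2m)$. By concavity
$s_i\le\log(1/y_i)$. Using $\log u\le\sqrt u$ and \eqref{eq:tails}, we
obtain
\[
 R_is_i\le\frac{R_i}2\log m+R_i\log\frac{2\sqrt m}{\delta R_i}
 \le\frac{R_i}2\log m+C\sqrt m\,e^{-z_i/2}.
\]
Now $(1-S_i)e^{-z_i/2}\le Ce^{-|z_i|/2}$, and these numbers sum to
$O(\sqrt m)$. Also, expanding the variance of $N=\sum_j\one\{N\ge j\}$
shows that $2\sum_{i<j}(1-S_i)S_j\le\Var N$. Consequently,
\[
 \sum_{1\le i<j\le m}(1-S_i)S_js_i\le\frac{\Var N}4\log m+Cm .
\]
Finally,
\[
 \frac{\Var N}{\Lambda^2}=\frac1\Lambda-\frac1n
 =\frac1m-\frac1n+O(m^{-4/3}).
\]
Substituting these estimates and \eqref{eq:ratio} into \eqref{eq:time}
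gives $I(c,a)\ge1-\Delta/4-C/m$, where $C$ does not depend on $C_0$. This
contradicts \eqref{eq:budget} once $C_0>C$.
\end{proof}

\section{Measuring time with finitely many states}\label{sec:clock}

A general rule may revisit states, move at several speeds, or start from
a random state. We now show that none of this yields a substantially
better clock than a counter. For $\mu>0$, put
\begin{equation}\label{eq:D}
 D=D(\mu,m):=\left(\frac{\mu^2-m\mu-m/4}{m+1}\right)^+ .
\end{equation}
When $\mu\ge m+\frac12$, this is the least value of $\E(T-\mu)^2$ over
sums $T$ of $m$ independent, identically distributed geometric waiting
times.

The first lemma is a truncated form of the variance bounds of
\cite{AS,Tel}. Its proof starts by conditioning on the loop erasure of the
path, a device used for hitting times by Norris, Peres and
Zhai~\cite{NPZ}. The angular estimate that follows is in the spirit of
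the eigenvalue bounds of Dmitriev and Dynkin~\cite{DD}.

\begin{lemma}[Truncated timing error]\label{lem:truncated}
Let $T$ take values in $\{0,1,2,\ldots\}$. Suppose that
$\Prob(T=k)=\mathsf u\mathsf P^{k-1}\mathsf v$ for $k\ge1$, where the row
vector $\mathsf u$, the square matrix $\mathsf P$ and the column vector
$\mathsf v$ are nonnegative and have dimension at most $m$. Then, for all
$\mu>0$ and $h\ge1$,
\begin{equation}\label{eq:truncated}
 \E\min\{(T-\mu)^2,h^2\}\ge D-\frac{2D^2}{h^2}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $D>0$, so that $\mu>m$. The probability $\Prob(T=k)$ is the
total weight of the paths $z_1,\ldots,z_k$, where a path has weight
$\mathsf u(z_1)\mathsf P(z_1,z_2)\cdots\mathsf P(z_{k-1},z_k)\mathsf v(z_k)$.
For such a path, let $\gamma_1=z_1$, and let $\gamma_{j+1}$ be the state
that follows the last visit to $\gamma_j$, if there is one. This gives
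distinct states $\gamma_1,\ldots,\gamma_d$ with $d\le m$. The paths with a
given sequence $\gamma$ arise, each exactly once, by inserting at each
$\gamma_j$ a finite string of first-return loops at $\gamma_j$ that avoid
$\gamma_1,\ldots,\gamma_{j-1}$.

Let $f_j(w)$ be the generating function of these loops, with $w$ marking
the length. The paths with sequence $\gamma$ have generating function
proportional to $w^d\prod_j(1-f_j(w))^{-1}$. If their total weight is
positive, its finiteness forces $f_j(1)<1$. The law of $T$ is therefore a
finite mixture of laws with
\begin{equation}\label{eq:factor}
 \E e^{itT}=e^{itd}\prod_{j=1}^d\frac1{\Phi_j(t)},\qquad
 \Phi_j(t)=\frac{1-f_j(e^{it})}{1-f_j(1)}
 =1+\sum_{k\ge1}c_{jk}(1-e^{ikt}),
\end{equation}
where $0\le d\le m$ and the $c_{jk}$ are nonnegative and summable. The
case $d=0$ accounts for the atom at zero. It suffices to prove
\eqref{eq:truncated} for one such law.

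Let $L=\lfloor\pi h\rfloor\ge3$ and $\xi=2\pi/L$. Then $h':=2/\xi$ lies in
$[3h/4,h]$. Put
\[
 \varepsilon:=\E\min\Bigl\{\frac{\xi^2(T-\mu)^2}2,\,2\Bigr\}
 =\frac2{h'^2}\,\E\min\{(T-\mu)^2,h'^2\}.
\]
We claim that
\begin{equation}\label{eq:claim}
 \varepsilon\ge1-e^{-\xi^2D/2}.
\end{equation}
Since $1-e^{-x}\ge x-x^2/2$, the claim gives
$\E\min\{(T-\mu)^2,h'^2\}\ge D-D^2/h'^2$, and \eqref{eq:truncated}
follows.

To prove the claim, assume $\varepsilon<1$. As
$\operatorname{Re}\Phi_j\ge1$, we can write
$\Phi_j=|\Phi_j|e^{-i\omega_j}$ with $\omega_j$ continuous and
$|\omega_j|<\pi/2$. Then
\[
 \omega_0(t):=t(d-\mu)+\sum_{j=1}^d\omega_j(t)
\]
is a continuous argument of $\E e^{it(T-\mu)}$ and vanishes at $t=0$. For
$0\le t\le\xi$, the real part of this expectation is at least
$1-\varepsilon>0$. Hence $|\omega_0(\xi)|<\pi/2$.

From now on evaluate all these functions at $t=\xi$. Modulo $2\pi$, each
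multiple of $\xi$ is either $0$ or an angle $\vartheta$ with
$\xi\le|\vartheta|\le\pi$. In both cases
$1-\cos\vartheta\ge(\xi/2)|\sin\vartheta|$, since
$\tan(|\vartheta|/2)\ge\xi/2$ when $\xi\le|\vartheta|<\pi$. It follows that
$\operatorname{Re}\Phi_j\ge1+(\xi/2)|\operatorname{Im}\Phi_j|$. Divide by
$|\Phi_j|$ and use $\cos\omega\le e^{-\omega^2/2}$ for $|\omega|\le\pi/2$:
\[
 \frac1{|\Phi_j|}\le\cos\omega_j\Bigl(1-\frac\xi2|\tan\omega_j|\Bigr)
 \le\exp\Bigl(-\frac{\omega_j^2+\xi|\omega_j|}2\Bigr).
\]
Set $\omega_j=0$ for $d<j\le m$. Then
\[
 1-\varepsilon\le\frac{\cos\omega_0}{\prod_{j\le d}|\Phi_j|}
 \le\exp\left(-\frac12\Bigl[\omega_0^2
 +\sum_{j=1}^m\Bigl(|\omega_j|+\frac\xi2\Bigr)^2-\frac{m\xi^2}4\Bigr]\right).
\]
The definition of $\omega_0$ gives
$|\omega_0|+\sum_{j=1}^m(|\omega_j|+\xi/2)\ge\xi(\mu-m/2)$. By the
Cauchy--Schwarz inequality, the expression in square brackets is at least
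\[
 \xi^2\left[\frac{(\mu-m/2)^2}{m+1}-\frac m4\right]=\xi^2D .
\]
This proves \eqref{eq:claim}.
\end{proof}

A stopping rule does not announce a time. What it does is to be in a
selective state or in a lenient one, and it should change from the first
kind to the second at about the right moment. It may change back and
forth, and it may stop on the way. The next lemma bounds the cost of its
mistakes in this form.

\begin{lemma}[Cost of locating a given time]\label{lem:switch}
Let $(Z_k)_{k\ge1}$ be a time-homogeneous Markov chain on a finite
disjoint union $A\cup B\cup\{\dagger\}$, where $\dagger$ is absorbing and
$|A|\le m$. Let $\mu>0$, $h\ge1$ and $\eta\in(0,1]$, and let
$\nu\ge\mu+h$ be an integer. Put
\[
 W:=\int_0^\mu\min\{\mu-t,h\}\one\{Z_{\lceil t\rceil}\in B\}\dd t
 +\int_\mu^\nu\min\{t-\mu,h\}\one\{Z_{\lceil t\rceil}\in A\}\dd t .
\]
Then
\begin{equation}\label{eq:switch}
 (2+\eta h)\,\E W\ge\Bigl(D-\frac{2D^2}{h^2}\Bigr)\Prob(Z_\nu\ne\dagger)
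 -h^2e^{-\eta(\nu-\mu-h)} .
\end{equation}
\end{lemma}

\begin{proof}
At each step $k$ with $Z_k\in B$, let an alarm ring with probability
$\eta$, independently of everything else. Let $\zeta$ be the first step at
which it rings. On $\{\zeta<\infty\}$, let $T$ be the number of steps
$k\le\zeta$ with $Z_k\in A$.

The strong Markov property at the successive visits to $A$ gives
$\Prob(\zeta<\infty,\,T=k)=\mathsf u\mathsf P^{k-1}\mathsf v$ for $k\ge1$.
Here $\mathsf u(z)$ is the probability that the first visit to $A$ is at
$z$ and precedes the alarm. Starting from $z\in A$, $\mathsf P(z,z')$ is
the probability that the next visit is at $z'$ and precedes the alarm, and
$\mathsf v(z)$ is the probability that the alarm rings before any further
visit. Thus Lemma~\ref{lem:truncated} applies to the law of $T$ given
$\zeta<\infty$, whenever this event has positive probability.

Write $\psi(x)=\min\{x^2,h^2\}$. Define $Y=\psi(T-\mu)$ if $\zeta<\infty$,
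$Y=h^2$ if $\zeta=\infty$ and $Z_\nu\ne\dagger$, and $Y=0$ otherwise.
Since $(D-2D^2/h^2)^+\le h^2$,
\begin{equation}\label{eq:Ylower}
 \E Y\ge\Bigl(D-\frac{2D^2}{h^2}\Bigr)\Prob(Z_\nu\ne\dagger).
\end{equation}
Let $\mathcal E$ be the event that $\zeta>\nu$ although at least
$\nu-\mu-h$ of the first $\nu$ steps are spent in $B$. We show that
\begin{equation}\label{eq:pathwise}
 Y\le2W+\psi(\mu-\zeta)\one\{\zeta<\mu\}+h^2\one_{\mathcal E}.
\end{equation}
If a set of times has measure $x$ and lies on one side of $\mu$ at
distance at least $x_0$, then twice the integral of $\min\{|t-\mu|,h\}$
over it is at least $\psi(x_0+x)-\psi(x_0)$. We use this in three cases.

If $\zeta<\mu$, the chain spends time $\zeta-T$ in $B$ during $(0,\zeta]$.
Hence $2W\ge\psi(\mu-T)-\psi(\mu-\zeta)$.

If $\mu\le\zeta\le\nu$, let $x_-$ be the time spent in $B$ during
$(0,\mu)$ and $x_+$ the time spent in $A$ during $(\mu,\zeta)$. Then
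$T-\mu=x_+-x_-$, so $Y\le\psi(x_+)+\psi(x_-)\le2W$.

If $\zeta>\nu$ and $Y>0$, then $Z_\nu\ne\dagger$. Either the time spent in
$A$ during $(\mu,\nu)$ is at least $h$, in which case $2W\ge h^2\ge Y$, or
$\mathcal E$ occurs. This proves \eqref{eq:pathwise}.

Conditioning on the chain gives
$\Prob(\mathcal E)\le e^{-\eta(\nu-\mu-h)}$. Moreover,
\[
 \E\bigl[\psi(\mu-\zeta);\,\zeta<\mu\bigr]
 \le\sum_{k<\mu}\eta\,\Prob(Z_k\in B)\,h\min\{\mu-k,h\}\le\eta h\,\E W .
\]
Take expectations in \eqref{eq:pathwise} and compare with
\eqref{eq:Ylower}.
\end{proof}

\section{A law on which timing errors are costly}\label{sec:law}

We next turn timing errors into lost reward. The laws used for this
purpose are continuous versions of the extremal laws of Hill and
Kertz~\cite{HK}, built from the differential equation of Kertz~\cite{Ker}.
A construction of this kind for the ratio appears in Liu et
al.~\cite{LPPSS}. We verify the required properties directly.

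Throughout this section, $c\in[\delta,1]$ and $a\in[\delta,1)$ satisfy
$I(c,a)=1$. For $t\in[0,1]$, define $y(t)$ by $I(c,y(t))=1-t$, so that
$y(0)=a$ and $y(1)=0$. Put
\[
 g(t):=c+\phi(y(t)),\qquad s(t):=-\log y(t),\qquad \theta(t):=J(c,y(t)).
\]
Differentiation gives, for $t<1$,
\begin{equation}\label{eq:ode}
 y'=-g,\qquad g'=-sg,\qquad \theta'=-\frac1g .
\end{equation}
The function $g$ decreases, with $c\le g\le2$. Since $y(t)=\int_t^1g$,
\begin{equation}\label{eq:ybounds}
 c(1-t)\le y(t)\le g(t)(1-t),\qquad s'(t)=\frac{g(t)}{y(t)}\ge\frac1{1-t}.
\end{equation}
Define a nonincreasing function on $(0,\infty)$ by
\begin{equation}\label{eq:Q}
 Q(x):=
 \begin{cases}
 Q_0:=\theta(0)+\dfrac1{s(0)g(0)},&0<x<s(0),\\[3mm]
 J(c,e^{-x}),&x\ge s(0).
 \end{cases}
\end{equation}
Let $F_n^{c,a}$ be the law of $Q(U)$, where $U$ is uniform on $(0,n)$.
Note that $Q(s(t))=\theta(t)$. Also $\int_0^\infty Q\le C$, because
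$s(0)\le\log(1/\delta)$ and $J(c,y)\le y/\delta^2$. This bound, like all
the others in this section, is uniform as $a\uparrow1$.

For large $n$, a rule with a clock would accept the ranks below $s(t)$ at
step $nt$, and its remaining value would be about $\theta(t)$. The first
identity below expresses this.

\begin{lemma}[Two identities]\label{lem:identities}
For $0\le t<1$,
\begin{equation}\label{eq:bellman}
 \int_0^{s(t)}\bigl(Q(x)-\theta(t)\bigr)\dd x=\frac1{g(t)} .
\end{equation}
Moreover,
\begin{equation}\label{eq:prophet}
 M_n(F_n^{c,a})\ge\int_0^\infty e^{-x}Q(x)\dd x
 =g(0)\theta(0)+(1-\phi(a))Q_0 .
\end{equation}
\end{lemma}

\begin{proof}
Equation~\eqref{eq:bellman} holds at $t=0$ by the choice of $Q_0$, and
both sides have derivative $s/g$ by \eqref{eq:ode}.

The least of $n$ ranks exceeds $x\le n$ with probability
$(1-x/n)^n\le e^{-x}$. Since $Q$ is nonincreasing, this gives the
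inequality in \eqref{eq:prophet}. The integral equals
$(1-a)Q_0+\int_0^aJ(c,y)\dd y$. The derivative of $y/(c+\phi(y))$ is
$(c+y)/(c+\phi(y))^2$, so
\[
 \int_0^aJ(c,y)\dd y=\int_0^a\frac{a-y}{(c+\phi(y))^2}\dd y
 =(a+c)\theta(0)-\frac a{g(0)} .
\]
Adding the identity
$(\phi(a)-a)Q_0=(\phi(a)-a)\theta(0)+a/g(0)$ proves the formula.
\end{proof}

Now fix any $m$-state rule, applied to $F_n^{c,a}$. Let $\sigma_z/n$ be the
probability that state $z$ accepts an observation, and put
$\sigma_\dagger=0$. For $t\in(0,1]$, write
\[
 Z(t):=Z_{\lceil nt\rceil},\qquad \sigma(t):=\sigma_{Z(t)},\qquad
 \chi(t):=\one\{Z(t)\ne\dagger\},\qquad p(t):=\E\chi(t).
\]
The function $\bar p(t):=1-\int_0^t\E\sigma(u)\dd u$ is the linear
interpolation of the values $\bar p(k/n)=\Prob(\tau>k)$. On each interval
$((k-1)/n,k/n]$, the function $p$ equals $\bar p((k-1)/n)$. Hence
\begin{equation}\label{eq:pbar}
 p\ge\bar p,\qquad \int_0^1(p-\bar p)\dd t\le\frac1n .
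\end{equation}
The loss from using the level $\sigma$ in place of $s(t)$, and its
expected total, are
\[
 \ell(t,\sigma):=\int_\sigma^{s(t)}\bigl(Q(x)-\theta(t)\bigr)\dd x,\qquad
 \Loss:=\E\int_0^1\chi(t)\,\ell(t,\sigma(t))\dd t .
\]
The first integral is oriented. It is nonnegative on both sides of $s(t)$
because $Q$ is nonincreasing.

\begin{lemma}[Reward and survival]\label{lem:loss}
Every $m$-state rule satisfies
\begin{equation}\label{eq:reward}
 V_n(\tau;F_n^{c,a})\le\theta(0)-\Loss+\frac Cn ,
\end{equation}
and, for $0<t\le1-m^{-1/2}$,
\begin{equation}\label{eq:survival}
 p(t)\ge\frac c{g(0)}-C\bigl(m^{-1/4}+m^{3/4}\Loss\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:bellman},
$\int_0^\sigma Q=\sigma\theta(t)+1/g(t)-\ell(t,\sigma)$. Summing
\eqref{eq:top} over the first $n$ steps therefore gives
\[
 \E[X_\tau;\,\tau\le n]\le\E\int_0^1\int_0^{\sigma(t)}Q(x)\dd x\dd t
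 =\int_0^1\Bigl(\theta(t)\,\E\sigma(t)+\frac{p(t)}{g(t)}\Bigr)\dd t-\Loss .
\]
If $p$ is replaced by $\bar p$, the integrand becomes $-(\theta\bar p)'$,
whose integral is $\theta(0)$. By \eqref{eq:pbar} the replacement costs at
most $1/(cn)$. The compulsory last selection adds at most
$\E X_n\le C/n$. This proves \eqref{eq:reward}.

For the second assertion, \eqref{eq:ode} gives, almost everywhere,
\begin{equation}\label{eq:pg}
 \Bigl(\frac{\bar p}g\Bigr)'
 =\frac{s\bar p-\E\sigma}g
 \ge-\frac{s\,(p-\bar p)+\E[\chi\,(\sigma-s)^+]}c .
\end{equation}
Let $\varepsilon=m^{-1/4}$ and $t\le1-m^{-1/2}$. If
$x\ge s(t)+\varepsilon$, then by \eqref{eq:ybounds}
\[
 \theta(t)-Q(x)=\int_{e^{-x}}^{y(t)}\frac{\mathrm dy}{(c+\phi(y))^2}
 \ge\frac{y(t)(1-e^{-\varepsilon})}4\ge\frac c8\,m^{-3/4}.
\]
Thus $(\sigma-s(t))^+\le m^{-1/4}+Cm^{3/4}\ell(t,\sigma)$. In the same
range, $s(t)\le C\log m$. Integrate \eqref{eq:pg} and use \eqref{eq:pbar}
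to obtain
\[
 \frac{\bar p(t)}{g(t)}\ge\frac1{g(0)}
 -C\Bigl(\frac{\log m}n+m^{-1/4}+m^{3/4}\Loss\Bigr).
\]
Since $p\ge\bar p$, $c\le g\le2$ and $n\ge m$, this gives
\eqref{eq:survival}.
\end{proof}

A rule with a small loss thus comes close to the horizon with a
probability that is bounded below. It must then locate each of the times
$u$ at which the level $s(u)$ becomes acceptable, and
Lemma~\ref{lem:switch} applies to each of them separately.

\begin{proposition}[Loss of an arbitrary finite-state rule]\label{prop:lower}
For all $2\le m\le n$, every $m$-state rule satisfies
\begin{equation}\label{eq:lower}
 V_n(\tau;F_n^{c,a})\le\theta(0)-\frac\Delta{4g(0)}+\frac Cm .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:reward}, it suffices to prove
$\Loss\ge\Delta/(4g(0))-C/m$. As $\Loss\ge0$, we may assume that $m>256$.
We may also assume that $\Loss\le\Delta/(4g(0))$, and then
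\eqref{eq:survival} gives
\begin{equation}\label{eq:survival2}
 p(t)\ge\frac c{g(0)}-Cm^{-1/4}\log m,\qquad 0<t\le1-m^{-1/2}.
\end{equation}

For $u\in(0,1)$, divide the $m$ states into
\[
 A_u:=\{z:\sigma_z\le s(u)\},\qquad B_u:=\{z:\sigma_z>s(u)\}.
\]
Let $e(t,u)=1$ if $t<u$ and $Z(t)\in B_u$, or if $t>u$ and $Z(t)\in A_u$.
Otherwise let $e(t,u)=0$. When $e(t,u)=1$, the rule has not stopped and
$s(u)$ lies between $s(t)$ and $\sigma(t)$. Substituting $x=s(u)$ in the
definition of $\ell$, and using \eqref{eq:ybounds}, we get
\begin{equation}\label{eq:layers}
 \Loss\ge\int_0^1\frac1{1-u}\,
 \E\int_0^1|\theta(u)-\theta(t)|\,e(t,u)\dd t\dd u .
\end{equation}

Write $u=1-r$, and restrict attention to $8m^{-1/2}\le r\le1/2$. Put
$\rho=r\sqrt m\ge8$, and choose
\[
 \mu=nu,\qquad \nu=\lceil n(1-r/2)\rceil,\qquad
 h=\frac{n\rho^{1/3}}{\sqrt m},\qquad
 \eta=\frac{\sqrt m}{n\rho^{2/3}} .
\]
Then $\nu\le n$, $1\le h\le nr/4$ and $\eta\le1$, while
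\[
 \eta h=\rho^{-1/3},\qquad \eta(\nu-\mu-h)\ge\rho^{1/3}/4 .
\]
On $[1-2r,1]$ we have $|\theta'|\ge1/g(1-2r)$. Since $\theta$ is monotone,
it follows that
\[
 |\theta(u)-\theta(t)|\ge\frac{\min\{|t-u|,h/n\}}{g(1-2r)}
 \qquad\text{for all }t\in[0,1].
\]
Let $W_r$ be the variable of Lemma~\ref{lem:switch} for the sets $A_u$,
$B_u$ and these parameters. Rescaling time in \eqref{eq:layers} gives
\begin{equation}\label{eq:scales}
 \Loss\ge\int_{8/\sqrt m}^{1/2}\frac{\E W_r}{n^2g(1-2r)}\,\frac{\mathrm dr}r .
\end{equation}

From \eqref{eq:D} and $r\ge8m^{-1/2}$,
\[
 \frac1m-\frac1n-\frac{3r}m\le\frac D{n^2}\le\frac1m,
 \qquad
 \frac{2D^2}{n^2h^2}\le\frac{2\rho^{-2/3}}m .
\]
Also $\Prob(Z_\nu\ne\dagger)=p(1-r/2)$. Lemma~\ref{lem:switch} therefore
yields
\[
 (2+\rho^{-1/3})\frac{\E W_r}{n^2}
 \ge\Bigl(\frac1m-\frac1n\Bigr)p(1-r/2)
 -\frac{3r+2\rho^{-2/3}+\rho^{2/3}e^{-\rho^{1/3}/4}}m .
\]
We now insert \eqref{eq:survival2}. Its error term is at most
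$C\rho^{-1/3}$, because $\rho\le\sqrt m$. The last two terms in the
numerator are also at most $C\rho^{-1/3}$. Finally, $y(1-2r)\le4r$ and
$\phi(y)\le2\sqrt y$, so $c\le g(1-2r)\le c+4\sqrt r$. Altogether,
\[
 \frac{\E W_r}{n^2g(1-2r)}
 \ge\frac1{2g(0)}\Bigl(\frac1m-\frac1n\Bigr)
 -\frac Cm\bigl(\sqrt r+\rho^{-1/3}\bigr).
\]
Over the range in \eqref{eq:scales}, the measure $\mathrm dr/r$ has total
mass $\frac12\log m-\log16$, and the integrals of $\sqrt r$ and
$\rho^{-1/3}$ against it are bounded. Hence
$\Loss\ge\Delta/(4g(0))-C/m$.
\end{proof}

\section{The cost of finite memory}\label{sec:main}

The term $\Delta/4$ appears in both Proposition~\ref{prop:upper} and
Proposition~\ref{prop:lower}. It remains to choose the parameters $c$ and
$a$ for each of the two comparisons.

\begin{theorem}[Finite-memory prophet inequalities]\label{thm:main}
Uniformly for $2\le m\le n$,
\begin{align}
 v_{n,m}&=b_*+\kd\Bigl(\frac1m-\frac1n\Bigr)\log m+O\Bigl(\frac1m\Bigr),
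 \label{eq:maindiff}\\
 \Gamma_{n,m}&=\Gamma_*-\kr\Bigl(\frac1m-\frac1n\Bigr)\log m
 +O\Bigl(\frac1m\Bigr).\label{eq:mainratio}
\end{align}
Each guarantee is attained, up to $O(1/m)$, by a counting rule whose
levels depend only on $n$ and $m$. The lower bound in \eqref{eq:maindiff}
holds for a single law that depends only on $n$.
\end{theorem}

\begin{proof}
All quantities are bounded, so we may assume that $m$ is large.

We first prove the guarantees. Let $v\ge0$ be a reward level and put
$x=n(1-F(v))$. Up to a null event, $X_k>v$ exactly when $U_k\le x$. The
maximum exceeds $v$ with probability $\Pi(x):=1-(1-x/n)^n$. The inequality
$e^x(1-x/n)^n\ge(1-x^2/n^2)^n\ge1-x^2/n$ gives
\[
 1-e^{-x}\le\Pi(x)\le1-e^{-x}+\frac{x^2e^{-x}}n
 \le1-e^{-x}+\frac{\min\{x,1\}}m .
\]
Thus, whenever \eqref{eq:budget} holds, the rule of
Proposition~\ref{prop:upper} satisfies
\begin{equation}\label{eq:tailcomparison}
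 (c+\phi(a))\,\Prob(X_{\tau\wedge n}>v)
 \ge\Pi(x)-(1-\phi(a))-\frac{2\min\{x,1\}}m .
\end{equation}

For the regret, take $a=\phi^{-1}(1-c)$. The function
$c\mapsto I(c,\phi^{-1}(1-c))$ is smooth near $b_*$, where it has value
$1$ and derivative $-1/(4\kd)$. Hence \eqref{eq:budget} holds for
$c=b_*+\kd\Delta+C_1/m$, if $C_1$ is a sufficiently large absolute
constant and $m$ is large. Integrating \eqref{eq:tailcomparison} over
$v\in[0,1]$ gives $M_n(F)-V_n(\tau;F)\le c+2/m$ for every law on $[0,1]$.

For the ratio, take $a=1$. The derivative of $I(c,1)$ at $\alpha_*$ is
$-J(\alpha_*,1)$, so \eqref{eq:budget} holds for
$c=\alpha_*+\Delta/(4J(\alpha_*,1))+C_1/m$. Since
$\min\{x,1\}\le2\Pi(x)$, integrating \eqref{eq:tailcomparison} over $v\ge0$
gives
\[
 \frac{V_n(\tau;F)}{M_n(F)}\ge\frac{1-4/m}{1+c}
 =\Gamma_*-\kr\Delta+O(1/m).
\]

We turn to the converse bounds. For the regret, take $(c,a)=(b_*,y_*)$ in
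Section~\ref{sec:law}. Then $g(0)=1$, $1-\phi(a)=b_*$ and
$Q_0=1/(4\kd)$. By \eqref{eq:prophet} and \eqref{eq:lower}, every
$m$-state rule has regret at least $b_*Q_0+\Delta/4-C/m$ under
$F_n^{b_*,y_*}$. Dividing the observations by $Q_0$ gives a law on $[0,1]$
with regret at least $b_*+\kd\Delta-C/m$.

For the ratio, let $a<1$ be close to $1$, and let $c$ solve $I(c,a)=1$.
The same two inequalities give
\[
 \Gamma_{n,m}\le\frac1{g(0)}-\frac\Delta{4g(0)^2\theta(0)}+\frac Cm ,
\]
with $C$ independent of $a$. As $a\uparrow1$, we have $c\to\alpha_*$,
$g(0)\to1/\Gamma_*$ and $\theta(0)\to J(\alpha_*,1)$. The right side
tends to $\Gamma_*-\kr\Delta+C/m$.
\end{proof}

\begin{remark}
At $m=n$ the logarithmic term vanishes, and the theorem reduces to
$b_n=b_*+O(1/n)$ and $\Gamma_{n,n}=\Gamma_*+O(1/n)$. These statements
concern unrestricted rules, and we claim no novelty for them. A more
precise form of the second is given by Li~\cite{Li}.
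\end{remark}

The expansion can be inverted to give the memory needed for a prescribed
accuracy. Its uniformity in $n$ also shows that a rule must count almost
every observation in order to match the finite-horizon constant to order
$1/n$.

\begin{corollary}[Number of states required]\label{cor:states}
\leavevmode
\begin{enumerate}
\item[(a)] Let $m(\varepsilon)$ be the least $m$ for which
$\limsup_{n\to\infty}v_{n,m}\le b_*+\varepsilon$. As
$\varepsilon\downarrow0$,
\[
 m(\varepsilon)\sim\frac{\kd}\varepsilon\log\frac1\varepsilon .
\]
\item[(b)] Let $m_n\le n$ be a sequence of positive integers. Then
$v_{n,m_n}-b_n=O(1/n)$ if and only if $1-m_n/n=O(1/\log n)$.
\end{enumerate}
The same statements hold for $\Gamma_*-\Gamma_{n,m}$ and
$\Gamma_{n,n}-\Gamma_{n,m_n}$, respectively, with $\kr$ in place of $\kd$.
\end{corollary}

\begin{proof}
The sequence $\limsup_nv_{n,m}-b_*$ is nonincreasing in $m$ and is
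asymptotic to $\kd(\log m)/m$. Inverting this relation proves (a).

For (b), sufficiency follows from \eqref{eq:maindiff} and
$b_n=b_*+O(1/n)$. Conversely, suppose that $v_{n,m_n}-b_n=O(1/n)$. By
monotonicity and \eqref{eq:maindiff} at $m=\lceil\sqrt n\rceil$, we must
have $m_n\ge\sqrt n$ for large $n$. Multiplying \eqref{eq:maindiff} by
$m_n$ now shows that $(1-m_n/n)\log m_n$ is bounded. The proof for the
ratio is the same.
\end{proof}

\section{Numerical values and a two-state rule}\label{sec:numerics}

Numerical integration in \eqref{eq:IJ} gives
\[
 b_*\approx0.1113,\qquad y_*\approx0.567,\qquad
 J(b_*,y_*)\approx2.50,\qquad \kd\approx0.059 .
\]
The first value agrees with the constants $b_n$ tabulated in~\cite{All}.
The values $\alpha_*\approx0.34149$ and $J(\alpha_*,1)\approx1.14080$ are
reported in~\cite{Li} and give $\kr\approx0.122$. None of these
approximations is used in the proofs above.

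Theorem~\ref{thm:main} is informative for large $m$, but one additional
state already improves on a single threshold. Take the counting rule with
$\Lambda=2.8$, $s_1=1.2$ and $s_2=2.8$. It begins by accepting ranks below
$1.2$. Once it has rejected a rank below $2.8$, it accepts the next such
rank. As $n\to\infty$, the right side of \eqref{eq:countingtail} converges
uniformly to $w_1\min\{x,1.2\}+w_2\min\{x,2.8\}$, where
\[
 w_1=\frac{1-e^{-2.8}}{2.8}\approx0.33543,\qquad
 w_2=\frac{1.6\,(1-3.8e^{-2.8})}{2.8^2}\approx0.15692 .
\]
This limit is the minimum of three affine functions of $x$. Since
$\inf_{x\ge0}(e^{-x}+wx)=\phi(w)$ for $w\in[0,1]$, comparison with the
prophet's tail gives
\[
 \limsup_{n\to\infty}v_{n,2}
 \le\max\bigl\{1-\phi(w_1+w_2),\ 1-1.2w_1-\phi(w_2),\ 1-1.2w_1-2.8w_2\bigr\}.
\]
The three numbers are approximately $0.1588$, $0.1499$ and $0.1581$. Thus
$\limsup_nv_{n,2}<0.159$, whereas $\lim_nv_{n,1}=0.1736\ldots$.

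\section{Discussion}

The expansion has a simple reading. The factor $1/m-1/n$ is, to first
order, the relative variance of the best clock that $m$ states can provide
over $n$ steps. The factor $\log m$ arises near the horizon. When a
fraction $r$ of the time remains, the ideal acceptance level changes at a
rate of order $1/r$, and a given timing error is correspondingly
expensive. These costs accumulate until $r$ reaches the resolution
$m^{-1/2}$ of the clock. No fixed number of states therefore reaches the
limiting Hill--Kertz constants, and no arrangement of the states improves
on a counter at leading order.

Our results concern independent, identically distributed observations with
a known law and a known horizon. Memory is measured by the number of
states; the precision of the thresholds and the use of fresh coins are not
charged. We have not determined the coefficient of $1/m$, or the exact
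value of $v_{n,m}$ for $2\le m<n-1$. In particular, we do not claim that
the two-state rule of Section~\ref{sec:numerics} is optimal.

\end{document}
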